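# Quantum Access Separates Reward-Free from Reward-Aware RL in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can run its policies in superposition can estimate a mean to accuracy $\epsilon$ from about $1/\epsilon$ episodes instead of $1/\epsilon^2$. This is known to accelerate exploration in tabular and linear mixture MDPs, whose models have few parameters. We determine its effect in linear MDPs, whose models have arbitrarily many. The answer depends on whether rewards are available during exploration. If they are, we find an $\epsilon$-optimal policy in $\widetilde O(d^{5/2}H^4/\epsilon)$ episodes, with regret polylogarithmic in the number of episodes. If they are not, we show that for every fixed dimension $d\ge2$ and horizon $H\ge2$ the optimal number of episodes is

$$\widetilde\Theta(\epsilon^{-\gamma_d}),\qquad \gamma_d=\max\Big\{1,\;2-\frac{6}{d+1}\Big\}.$$

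Reward-free exploration therefore enjoys the full quadratic speedup exactly when $d\le5$. Once $d\gtrsim\log(dH/\epsilon)$, it requires $\Omega(d^2H^2/\epsilon^2)$ episodes, which matches the classical rate in $d$ and $\epsilon$. Our main tool is a quantum procedure that estimates the expected support function of a random convex set in all directions at once.

## 1 Introduction

A reinforcement learning (RL) agent spends most of its episodes averaging out noise, and quantum computers average faster. An agent that can execute a policy coherently needs only $\widetilde O(1/\epsilon)$ executions to evaluate it to accuracy $\epsilon$. Zhong et al. (2024) turned this into exploration algorithms for tabular and linear mixture Markov decision processes (MDPs) whose regret over $T$ episodes is polylogarithmic in $T$.

The speedup comes with a restriction. A classical trajectory can be stored and evaluated later under any function. A quantum mean estimator must be given the function in advance, and it leaves no reusable sample behind. This is harmless when the model has few parameters, since the agent can estimate all of them. In a *linear MDP*, however, only the dependence on the current state and action is low-dimensional, and the next-state distributions are arbitrary. Standard algorithms cope by re-evaluating stored transitions under new value functions. To our knowledge, it has been open whether online exploration in this model admits a quantum speedup.

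The restriction is most severe in *reward-free* RL, where the agent learns its objective only after it has lost access to the environment. Classically, this costs nothing in $d$ or $\epsilon$: up to horizon and logarithmic factors, both reward-free and reward-aware RL in linear MDPs have sample complexity $d^2/\epsilon^2$ (Wagenmaker et al., 2022).

We show that ***with quantum access, reward-free RL is polynomially harder than reward-aware RL in linear MDPs of every dimension $d\ge6$***. Reward-aware RL always takes $\mathrm{poly}(d,H)/\epsilon$ episodes. Reward-free RL has exponent exactly $\gamma_d$, which equals $1$ for $d\le5$, equals $8/7$ for $d=6$, and tends to $2$. In high dimension, quantum access does not improve on the classical $d^2/\epsilon^2$ at all. The separation persists if the agent has to serve only one reward and may keep a quantum memory until that reward is revealed.

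The exponent comes from convex geometry. To plan for all linear rewards, the agent must learn the support function of an average of convex sets in dimension $d-1$. We show that interpolating this function at scale $t$ leaves a random residual with second moment $O(t^3)$. Our algorithm estimates coarse scales quantumly and fine scales classically, and our lower bound shows that this combination is optimal.

## 2 Related Work

Our results connect three lines of research.

**Quantum Bandits and Reinforcement Learning.** D. Wang et al. (2021) obtain speedups for tabular MDPs with a generative model. Wan et al. (2023) achieve polylogarithmic regret in linear bandits, where Liu et al. (2026a,b) study lower bounds and the dependence on dimension. The closest works are Ganguly et al. (2023), on online tabular MDPs, and Zhong et al. (2024), on online tabular and linear mixture MDPs. We use the access model of the latter. Both estimate a parametric model, so neither applies to linear MDPs with large state spaces. Our reward-aware algorithm combines the optimistic value iteration of Jin et al. (2020b) with the accuracy-weighted least squares of Wan et al. (2023). Its normalized features resemble those used for private regression by F. Chen et al. (2025).

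**Reward-Free Exploration.** The problem was formulated by Jin et al. (2020a); see Ridel and Cohen (2026) for recent tabular bounds. R. Wang et al. (2020) and Zanette et al. (2020) gave the first guarantees for linear MDPs. At constant confidence, Wagenmaker et al. (2022) prove a reward-free upper bound of $\widetilde O(d^2H^5/\epsilon^2+d^{9/2}H^6/\epsilon)$ and a reward-aware lower bound of $\Omega(d^2H^2/\epsilon^2)$. All of these results are classical. Our reward-free algorithm uses a spanning set of policies, as in Mhammedi et al. (2023), and plans under average Bellman error constraints, as in J. Chen et al. (2022).

**Estimating Many Means.** Cornelissen et al. (2022) give the multivariate estimator that we use. They also show that the quantum advantage vanishes when the number of coordinates exceeds the number of queries. Our lower bounds locate estimation problems of this kind inside low-dimensional MDPs. Multilevel estimation of parametric integrals of smooth functions is due to Heinrich and Sindambiwe (1999), with a quantum version by Wiegand (2004). Our integrands are convex but not smooth. The exponent $2(D-1)/(D+2)$ that we obtain in $\mathbb R^D$ also governs the approximation of zonoids by zonotopes (Bourgain et al., 1989; Matoušek, 1996) and the size of $\ell_1$ subspace sketches (Li et al., 2023).

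## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$, and $\mathcal B^d$ for the unit ball. The $k$-th largest eigenvalue and singular value are $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$. The constants $c,C>0$ are absolute unless they carry a subscript. The notation $\widetilde O$ suppresses polylogarithmic factors in $d,H,1/\epsilon,1/\delta$, and $\widetilde O_d$ also suppresses factors that depend only on $d$.

### 3.1 Linear Markov Decision Processes

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, a fixed initial state $s_1$, transition kernels $P_h$ and rewards $r_h$. We take $\mathcal S$ and $\mathcal A$ to be finite but arbitrarily large. We write $V^\pi$ for the expected return of a policy $\pi$, $V^\star=\max_\pi V^\pi$, and $Q_h^\star,V_h^\star$ for the optimal value functions. A policy is *$\epsilon$-optimal* if $V^\star-V^\pi\le\epsilon$.

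**Definition 3.1 (Linear MDP; Jin et al., 2020b).** There are a known feature map $\phi:\mathcal S\times\mathcal A\to\mathcal B^d$ and unknown maps $\mu_h:\mathcal S\to\mathbb R^d$ such that

$$P_h(s'\mid s,a)=\langle\phi(s,a),\mu_h(s')\rangle,\qquad \Big\|\sum_{s'}|\mu_h(s')|\Big\|\le\sqrt d,$$

with absolute values taken coordinatewise. A reward is *valid* if $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1]$ with $\|\theta_h\|\le\sqrt d$.

We abbreviate $\phi_h=\phi(s_h,a_h)$ and $\bar\phi_h^\pi=\mathbb E_\pi[\phi_h]$.

**Reward-Aware RL.** The learner observes a valid reward while it explores, and must output an $\epsilon$-optimal policy. If it plays $\pi_1,\dots,\pi_T$, its regret is $\sum_{i\le T}(V^\star-V^{\pi_i})$.

**Reward-Free RL.** The learner explores without rewards and then outputs a map from rewards to policies. It succeeds if this map returns an $\epsilon$-optimal policy for every valid reward.

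### 3.2 Reinforcement Learning with Quantum Access

Following Zhong et al. (2024), the environment consists of unitaries satisfying

$$O_h|s,a\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{P_h(s'\mid s,a)}\,|s'\rangle .$$

The learner must work for every choice of such unitaries. Interleaving them with the action choices of a policy $\pi$ gives a unitary $U_\pi$ with $U_\pi|0\rangle=\sum_\tau\sqrt{\mathbb P_\pi(\tau)}\,|\tau\rangle$, where $\tau$ ranges over trajectories. In the reward-aware setting, $\tau$ also records the rewards.

An *episode* of $\pi$ is one application of $U_\pi$ or $U_\pi^\dagger$, possibly controlled. Measuring $U_\pi|0\rangle$ yields a classical trajectory. Our algorithms use the environment only through such measurements and through the following estimator, so they need no generative model.

**Lemma 3.2 (Cornelissen et al., 2022, Theorem 3.4).** *Let $X(\tau)\in\mathbb R^p$ be a known function with $\mathbb E_\pi\|X\|^2\le\sigma^2$. A procedure $\mathsf{Est}(\pi,X,\eta)$ returns $\widehat x$ with $\|\widehat x-\mathbb E_\pi X\|_\infty\le\eta$ with probability at least $1-\delta$. It uses $(1+\sigma/\eta)\,\mathrm{polylog}(p,\sigma/\eta,1/\delta)$ episodes of $\pi$.*

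We apply $\mathsf{Est}$ to matrices by treating them as vectors.

## 4 Main Results

We begin with upper bounds for the two settings and then turn to lower bounds.

### 4.1 Upper Bounds on Reward-Aware RL

Since it cannot store samples, our algorithm stores experiments that it can rerun. A *probe of rank $k$* at step $h$ is a tuple $(\pi,g,n,\widehat\Psi)$. Here $g$ maps features into $\mathcal B^k$, the number $n\ge1$ is a precision, and $\widehat\Psi$ estimates $\Psi=\mathbb E_\pi[g(\phi_h)\phi_h^\top]$. The probes $j$ currently stored at step $h$ define

$$\Lambda_h=I+\sum_jn_j^2\,\widehat\Psi_j^\top\widehat\Psi_j .$$

**Algorithm 1 (ProbeVI).** Given $\epsilon$ and $\delta$, set $J=\lceil Cd\log(2dH/\epsilon)\rceil$, $\beta=3H\sqrt J$ and $L=1+\lfloor\log_2d\rfloor$. Start with no probes and repeat the following stage.

1. *Plan.* Set $V_{H+1}=0$. For $h=H,\dots,1$, compute for each probe $j$ at step $h$
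$$\widehat y_j=\mathsf{Est}\big(\pi_j,\;g_j(\phi_h)(r_h+V_{h+1}(s_{h+1})),\;H/n_j\big).$$
Let $\widehat w_h=\Lambda_h^{-1}\sum_jn_j^2\widehat\Psi_j^\top\widehat y_j$. Let $Q_h$ be $\langle\phi,\widehat w_h\rangle+\beta\|\phi\|_{\Lambda_h^{-1}}$ clipped to $[0,H-h+1]$, and let $V_h=\max_aQ_h$. Let $\pi$ be the greedy policy.

2. *Locate the uncertainty.* For $t=1,\frac12,\frac14,\dots$, do the following. If $5\beta Ht\le\epsilon$, **return** $\pi$. Otherwise compute $\widehat u=\mathsf{Est}(\pi,(\|\phi_h\|_{\Lambda_h^{-1}})_{h\le H},t/4)$. If some $\widehat u_h\ge t$, fix this $h$ and $t$ and go to step 3.

3. *Choose a rank.* Let $x(\phi)=\Lambda_h^{-1/2}\phi$, with the current $\Lambda_h$. For $k=1,2,4,\ldots\le d$, set $n=6kL/t$ and let $\widehat M$ be the symmetric part of
$$\mathsf{Est}\big(\pi,\;x(\phi_h)x(\phi_h)^\top/\|x(\phi_h)\|,\;1/(nd)\big).$$
Stop at the first $k$ with $\lambda_k(n\widehat M)\ge3$.

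4. *Add a probe.* Let the columns of $W$ be the top $k$ orthonormal eigenvectors of $\widehat M$, and let $g=W^\top x/\|x\|$. Compute $\widehat\Psi=\mathsf{Est}(\pi,g(\phi_h)\phi_h^\top,1/(nd))$ and store $(\pi,g,n,\widehat\Psi)$ at step $h$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, ProbeVI returns an $\epsilon$-optimal policy after $\widetilde O(d^{5/2}H^4/\epsilon)$ episodes, and its total regret is $\widetilde O(d^{5/2}H^4)$.*

Taking $\epsilon=1/T$ and playing the returned policy in any remaining episodes gives regret $d^{5/2}H^4\,\mathrm{polylog}(d,H,T,1/\delta)$. The classical minimax regret is $\widetilde\Theta(d\sqrt{H^3T})$ for large $T$ (He et al., 2023).

**Remark 4.1 (Why Rerunning Is Cheap).** The precision of a probe is inversely proportional to a certified bound on the suboptimality of its policy. Poor policies are therefore rerun only briefly, and only good policies are rerun at length.

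### 4.2 Upper Bounds on Reward-Free RL

Let $m_s(w)=\max_a\langle\phi(s,a),w\rangle$. Every optimal value function has the form $s\mapsto m_s(w)$. Our second algorithm finds a few policies that span the reachable mean features, and learns the expectation of $m_{s_{h+1}}(w)$ under each of them for all $w$.

**Algorithm 2 (SpanExplore).** Set $\eta=c\epsilon/(d^2H^2\log(2dH/\epsilon))$ and $R=H\sqrt d$.

1. *Span.* For each $h$, keep an initially empty list of pairs $(\pi_j,\widehat\psi_j)$, and let $\Gamma_h=\eta^2I+\sum_j\widehat\psi_j\widehat\psi_j^\top$. For each of the $2d$ vectors $u=\pm\Gamma_h^{-1/2}e_i$:
   - Run ProbeVI to accuracy $\eta/2$ on the reward equal to $\frac12(1+\langle\phi,u/\|u\|\rangle)$ at step $h$ and zero elsewhere. Call its output $\pi$.
   - Compute $\widehat\psi=\mathsf{Est}(\pi,\phi_h,\eta/\sqrt d)$. If $\|\widehat\psi\|_{\Gamma_h^{-1}}\ge1$, append $(\pi,\widehat\psi)$ and restart the pass over $u$.

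   Stop when a complete pass appends nothing.

2. *Estimate.* For each $h<H$ and each $\pi_j$ in its list, use Theorem 6 below to obtain $\widehat F_j$ with $|\widehat F_j(w)-\mathbb E_{\pi_j}m_{s_{h+1}}(w)|\le\eta\|w\|$ for all $w$. For $h=H$, set $\widehat F_j=0$.

3. *Plan.* Given $\theta_1,\dots,\theta_H$, set $w_{H+1}=0$. Find $w_1,\dots,w_H$ of norm at most $R$ such that, for every $h$ and every $j$ in its list,
$$\big|\langle\widehat\psi_j,w_h-\theta_h\rangle-\widehat F_j(w_{h+1})\big|\le3R\eta.\tag{4.1}$$
Return the policy that is greedy for $\langle\phi,w_h\rangle$.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, SpanExplore uses $\widetilde O_d(H^7\epsilon^{-\gamma_d})$ episodes and returns an $\epsilon$-optimal policy for every valid reward.*

Theorem 2 bounds the number of episodes. We make no claim about running time.

### 4.3 Lower Bounds on Reward-Free RL

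The lower bounds apply to learners with a fixed budget of episodes and success probability at least $2/3$. They hold even if the learner may apply each $O_h^{\pm1}$ to arbitrary inputs and pays only for calls to $O_1^{\pm1}$.

**Theorem 3.** *Let $d,H\ge2$ and $\epsilon\le c_d$. There is a $d$-dimensional feature map with two actions for which reward-free RL requires $c_d\,\epsilon^{-\gamma_d}$ episodes. There is also one for which reward-aware RL requires $c/\epsilon$ episodes.*

Thus Theorems 1 and 2 both have the optimal dependence on $\epsilon$, up to logarithmic factors. When the dimension grows, the reward-free speedup disappears.

**Theorem 4.** *Let $H\ge3$ and $\epsilon\le c$, and suppose that $\kappa=\min\{d,\log A\}\ge C\log(dH/\epsilon)$. There is a $d$-dimensional feature map with $A$ actions for which reward-free RL requires $c\,d\kappa H^2/\epsilon^2$ episodes.*

For $A\ge e^d$, this is $\Omega(d^2H^2/\epsilon^2)$. Combine it with the classical upper bound of Wagenmaker et al. (2022) quoted in Section 2. For constant $H\ge3$, large $d$ and $e^{-cd}\le\epsilon\le d^{-5/2}$, the quantum reward-free complexity is then $\widetilde\Theta(d^2/\epsilon^2)$, and a classical algorithm attains it.

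One might suspect that the difficulty lies in handling all rewards at once, or in writing the answer down classically. To rule this out, call a learner *reward-agnostic* if it faces a single reward, fixed in advance and revealed after exploration. It may keep a quantum state and measure it after seeing the reward.

**Theorem 5.** *Up to logarithmic factors, reward-agnostic learners require $c_d\,\epsilon^{-\gamma_d}$ episodes in the setting of Theorem 3, and $c\,dH^2/\epsilon^2$ episodes in the setting of Theorem 4.*

**Remark 4.2 (Large State Spaces Are Necessary).** Step 2 of SpanExplore can instead estimate the law of $s_{h+1}$ to accuracy $\eta/|\mathcal S|$ per state, using Lemma 3.2. This gives a reward-free bound of $\widetilde O(\mathrm{poly}(d,H)|\mathcal S|/\epsilon)$. The gap in the exponent of $\epsilon$ is therefore specific to function approximation.

## 5 Estimating Support Functions with Quantum Access

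Let $\mathcal F_D$ be the set of support functions $f(w)=\max_{x\in K}\langle x,w\rangle$ of nonempty compact sets $K\subseteq\mathcal B^D$. These are exactly the sublinear, $1$-Lipschitz functions on $\mathbb R^D$. In particular, $\mathcal F_D$ is closed under averaging.

**Theorem 6.** *Let $D\ge2$, let $\tau\mapsto f_\tau\in\mathcal F_D$ be a known map, and let $F=\mathbb E_\pi f_\tau$. For $\eta,\delta\in(0,1)$, one can compute $\widehat F$ with $\sup_{\|w\|=1}|\widehat F(w)-F(w)|\le\eta$, with probability at least $1-\delta$, from*

$$C_D\,\eta^{-\max\{1,\;2(D-1)/(D+2)\}}\,\mathrm{polylog}(1/\eta,1/\delta)$$

*episodes of $\pi$.*

The proof rests on an interpolation scheme that is adapted to one support function and remains stable on all others.

**Lemma 5.1.** *Let $G\in\mathcal F_D$ and $t\in(0,1]$. There are a set $\mathcal X$ of at most $C_Dt^{-(D-1)}$ unit vectors and weights $\alpha_v(w)\ge0$ with the following property. Define $\mathcal Rf(w)=\sum_{v\in\mathcal X}\alpha_v(w)f(v)-f(w)$. Then for every unit vector $w$ and every $f\in\mathcal F_D$,*

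$$\sum_v\alpha_v(w)\le1+t^2,\qquad\mathcal RG(w)\le t^2,\qquad0\le\mathcal Rf(w)\le3t.$$

If $G$ is within $O(t^2)$ of $F$, then $\mathcal Rf_\tau(w)$ is nonnegative, is at most $3t$, and has mean $O(t^2)$. Its second moment is therefore $O(t^3)$.

### 5.1 Deriving the Exponent

We outline the calculation here and give the proof in Appendix C. To pass from scale $t$ to scale $t/2$, we need the mean residual at about $t^{-(D-1)}$ points. By Lemma 3.2, this costs about $t^{(4-D)/2}/\eta$ episodes. Alternatively, about $t^3/\eta^2$ classical trajectories estimate the residual everywhere. The two costs meet at $t=\eta^{2/(D+2)}$, where both equal $\eta^{-2(D-1)/(D+2)}$. For $D\le4$, no scale costs more than the coarsest, which costs $1/\eta$.

Transition probabilities sum to one, so the features of a linear MDP lie in an affine hyperplane. We may therefore take $D=d-1$, which gives the exponent $\gamma_d$.

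## 6 Conclusion

We have determined the optimal dependence on accuracy for quantum exploration in linear MDPs. A quadratic speedup is always available when rewards are observed. Without rewards it weakens from dimension six onward and vanishes in high dimension. We do not claim that the factor $d^{5/2}H^4$ in Theorem 1 is optimal, and our reward-free bounds do not match in $H$. It would also be interesting to find the exact rate in the range where $d$ grows but stays below $\log(1/\epsilon)$.

## A Technical Results

**Lemma A.1 (Dudley, 1974).** *Let $D\ge2$, let $K\subseteq2\mathcal B^D$ be a convex body, and let $t\in(0,1]$. There is a polytope $P$ with at most $C_Dt^{-(D-1)}$ facets such that $K\subseteq P\subseteq K+t^2\mathcal B^D$.*

**Lemma A.2 (Gilbert–Varshamov).** *There are at least $e^{n/8}$ vectors in $\{\pm1\}^n$ with pairwise Hamming distance at least $n/4$.*

**Lemma A.3 (Alon et al., 1997).** *Let $\mathcal V\subseteq[0,1]^{\mathcal I}$ with $\mathcal I$ finite, and let $\alpha\in(0,1)$. Let $p$ be the largest integer for which there are indices $\iota_1,\dots,\iota_p$ and levels $b_1,\dots,b_p$ such that every $y\in\{\pm1\}^p$ has a $v\in\mathcal V$ with $y_i(v_{\iota_i}-b_i)\ge\alpha/4$ for all $i$. Then $\mathcal V$ has an $\ell_\infty$ cover of radius $\alpha$ and log-cardinality at most $C(1+p)\log^2(2|\mathcal I|/\alpha)$.*

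**Lemma A.4 (Nayak, 1999).** *Suppose that each $y\in\{\pm1\}^p$ is encoded as a state in a space of dimension $\Delta$. Suppose also that for each $i$, some measurement recovers $y_i$ with probability at least $2/3$ for every $y$. Then $\log_2\Delta\ge0.08\,p$.*

## B Reward-Aware Exploration

**Proof of Theorem 1.** We argue on the event that every call to $\mathsf{Est}$ is accurate. As long as this holds, the argument below limits the number of calls to $\mathrm{poly}(d,H,\log(2/\epsilon))$. We divide $\delta$ equally among that many calls, so the event has probability at least $1-\delta$. Features are nonzero because transition probabilities sum to one, so all normalizations are well defined.

**Each probe enlarges the determinant.** Let $u_h=\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}\le1$. When step 3 is reached, $u_h\ge3t/4$. With $x=x(\phi_h)$, the matrix $M=\mathbb E_\pi[xx^\top/\|x\|]$ is positive semidefinite and has trace $u_h$. Summing over the $L$ dyadic values of $k$ gives $\sum_kk\lambda_k(M)\ge\operatorname{tr}M$. Hence some dyadic $k$ has $\lambda_k(M)\ge3t/(4kL)$, that is, $\lambda_k(nM)\ge4.5$. Since $\|\widehat M-M\|_{\mathrm F}\le1/n$, step 3 stops at or before this $k$.

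At the $k$ where it stops, $\sigma_k(nW^\top M)\ge3-1=2$. Moreover,

$$\Psi\Lambda_h^{-1/2}=W^\top M,\qquad\|\widehat\Psi-\Psi\|_{\mathrm F}\le\frac{\sqrt{k/d}}{n}.\tag{B.1}$$

As $\Lambda_h\succeq I$, we get $\sigma_k(n\widehat\Psi\Lambda_h^{-1/2})\ge1$. The new probe therefore multiplies $\det\Lambda_h$ by at least $2^k$.

Every probe has $\|\widehat\Psi\|_{\mathrm F}\le2$ and $n\le n_{\max}:=30dL\beta H/\epsilon$. The total rank $k_{\rm tot}$ at a step thus satisfies

$$2^{k_{\rm tot}}\le(1+4k_{\rm tot}n_{\max}^2)^d.$$

This gives $k_{\rm tot}=O(d\log(dn_{\max}))$, which is at most $J$ if the constant in $J$ is large enough. In particular, there are at most $HJ+1$ stages.

**Optimism.** Fix a stage and let $w_h=\theta_h+\sum_{s'}\mu_h(s')V_{h+1}(s')$. Then $\|w_h\|\le H\sqrt d$ and $\langle\phi,w_h\rangle=r_h+P_hV_{h+1}$. The vector $\widehat y_j$ estimates $\Psi_jw_h$. By (B.1), for a probe of rank $k_j$, the error $e_j=n_j(\widehat y_j-\widehat\Psi_jw_h)$ has norm at most $2H\sqrt{k_j}$.

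Stack the $e_j$ into a vector $e$ and the $n_j\widehat\Psi_j$ into a matrix $Z$. Then $\Lambda_h=I+Z^\top Z$ and $\widehat w_h-w_h=\Lambda_h^{-1}(Z^\top e-w_h)$. Since $\|\Lambda_h^{-1/2}Z^\top\|_{\rm op}\le1$,

$$\|\widehat w_h-w_h\|_{\Lambda_h}\le\|e\|+\|w_h\|\le2H\sqrt J+H\sqrt d\le\beta.$$

Because $r_h+P_hV_{h+1}\in[0,H-h+1]$, it follows that

$$0\le Q_h-r_h-P_hV_{h+1}\le2\beta\|\phi\|_{\Lambda_h^{-1}}.$$

The left inequality gives $V_h\ge V_h^\star$ by backward induction. Summing the right inequality along a trajectory of the greedy policy gives

$$V^\star-V^\pi\le V_1(s_1)-V^\pi\le2\beta\sum_hu_h.$$

Whenever step 2 reaches the value $t$, we have $\max_hu_h\le5t/2$. This is clear for $t=1$. Otherwise, the previous round found every $\widehat u_h<2t$ with error at most $t/2$. Therefore

$$V^\star-V^\pi\le5\beta Ht,\tag{B.2}$$

and the returned policy is $\epsilon$-optimal.

**Episodes and regret.** Charge $5\beta Ht$ for each episode. In steps 2–4, $t$ is the current value. In step 1, it is the value at which the probe being rerun was created. The charge exceeds $\epsilon$ by the stopping rule, and it is at least the regret of the episode by (B.2). Both claims follow if the total charge is $\widetilde O(d^{5/2}H^4)$.

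For a probe of rank $k$ and precision $n$, a batch of $n$ episodes is charged $30\beta HLk$. All ranks together sum to at most $HJ$. Lemma 3.2 now gives the following bounds.

- Step 1 uses $\widetilde O(n)$ episodes per probe in each stage. Its total charge is $\widetilde O(\beta H(HJ)^2)=\widetilde O(d^{5/2}H^4)$.
- Step 2 has logarithmically many rounds per stage, each using $\widetilde O(\sqrt H/t)$ episodes. Its total charge is $\widetilde O(\beta H^{3/2}\cdot HJ)=\widetilde O(d^{3/2}H^{7/2})$.
- Steps 3 and 4 use $\widetilde O(nd)$ episodes once per probe. Their total charge is $\widetilde O(\beta Hd\cdot HJ)=\widetilde O(d^{5/2}H^3)$. ∎

## C Estimating Support Functions

**Proof of Theorem 6.** The zero function has error at most $1$ on the sphere. It suffices to show how to turn an estimate with error $2\eta$ into one with error $\eta$ at the stated cost. We then repeat this refinement $O(\log(2/\eta))$ times, dividing $\delta$ among all estimation steps.

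**Building the scales.** Choose any $G\in\mathcal F_D$ within $2\eta$ of the given estimate on the sphere. One exists because $F$ qualifies, and $|G-F|\le4\eta$ on the sphere.

Let $t_\ell=2^{-\ell}$, and let $q$ be the largest integer with $t_q\ge\eta^{2/(D+2)}$. For $\ell=0,\dots,q$, apply Lemma 5.1 to $G$ and $t_\ell$. This gives a set $\mathcal X_\ell$, weights $\alpha_{\ell,v}$ and a linear operator $\mathcal R_\ell$. Since $D\ge2$, we have $\eta\le t_\ell^2$. Thus, for every unit vector $w$,

$$\mathbb E_\pi[\mathcal R_\ell f_\tau(w)]=\mathcal R_\ell F(w)\le t_\ell^2+3\cdot4\eta\le13t_\ell^2.$$

As $0\le\mathcal R_\ell f_\tau(w)\le3t_\ell$, we obtain

$$\mathbb E_\pi\big[(\mathcal R_\ell f_\tau(w))^2\big]\le39t_\ell^3.\tag{C.1}$$

**Estimation.** Let $\eta'=\eta/(5(q+2))$, and let $\mathcal X_{q+1}$ be an $\eta'$-net of the sphere of size at most $(3/\eta')^D$. We estimate the following quantities, each to accuracy $\eta'$.

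1. The values of $F$ on $\mathcal X_0$, using $\mathsf{Est}$. This takes $\widetilde O_D(1/\eta)$ episodes.
2. For each $\ell<q$, the values of $\mathcal R_\ell F$ on $\mathcal X_{\ell+1}$, using one call to $\mathsf{Est}$. By (C.1), the random vector has second moment at most $C_Dt_\ell^{4-D}$. This takes $\widetilde O_D(1+t_\ell^{(4-D)/2}/\eta)$ episodes.
3. The values of $\mathcal R_qF$ on $\mathcal X_{q+1}$, using empirical means over one set of classical trajectories. By (C.1), Bernstein's inequality and a union bound, $\widetilde O_D(t_q^3/\eta^2+t_q/\eta)$ trajectories suffice.

For $D\le4$, we have $t_\ell^{(4-D)/2}/\eta\le1/\eta$. For $D>4$, this quantity is at most $\eta^{-2(D-1)/(D+2)}$. Also $t_q<2\eta^{2/(D+2)}$, so $t_q^3/\eta^2\le8\eta^{-2(D-1)/(D+2)}$. The total cost is as claimed.

**Reconstruction.** Let $\widehat F_0$ be the estimate on $\mathcal X_0$. For $\ell=0,\dots,q$ and $w\in\mathcal X_{\ell+1}$, define

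$$\widehat F_{\ell+1}(w)=\sum_{v\in\mathcal X_\ell}\alpha_{\ell,v}(w)\widehat F_\ell(v)-\widehat{\mathcal R_\ell F}(w).$$

The maximal errors satisfy $e_0\le\eta'$ and $e_{\ell+1}\le(1+t_\ell^2)e_\ell+\eta'$. Since $\prod_\ell(1+4^{-\ell})\le e^{4/3}<4$, we get $e_{q+1}\le4(q+2)\eta'$. Extending $\widehat F_{q+1}$ to the sphere by nearest neighbors adds at most $\eta'$. The final error is at most $\eta$. ∎

**Proof of Lemma 5.1.** The function $G+\|\cdot\|$ is the support function of a convex body $K\subseteq2\mathcal B^D$. Let $P$ be the polytope from Lemma A.1, and let $\mathcal X$ be its set of outer unit facet normals. The polytope

$$P'=\{x:\langle v,x\rangle\le G(v)+1\text{ for all }v\in\mathcal X\}$$

satisfies $K\subseteq P'\subseteq P$. Fix a unit vector $w$. By linear programming duality, there are $\alpha_v\ge0$ with $\sum_v\alpha_vv=w$ and

$$\sum_v\alpha_v(G(v)+1)=\max_{x\in P'}\langle w,x\rangle\le G(w)+1+t^2.$$

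Writing $a=\sum_v\alpha_v$, this reads $\mathcal RG(w)+(a-1)\le t^2$. Sublinearity gives $\mathcal Rf(w)\ge0$ for all $f\in\mathcal F_D$, and the triangle inequality gives $a\ge1$. Hence both $\mathcal RG(w)$ and $a-1$ are at most $t^2$.

Finally, $\sum_v\alpha_v\|v-w\|^2=2a-2\le2t^2$. By the Lipschitz property and Cauchy–Schwarz,

$$\mathcal Rf(w)=\sum_v\alpha_v(f(v)-f(w))+(a-1)f(w)\le\sqrt{2at^2}+t^2\le3t.\qquad∎$$

## D Reward-Free Exploration

**Proof of Theorem 2.** We divide $\delta$ among the subroutine calls and argue on the event that all succeed.

**Spanning the mean features.** Every feature satisfies $\langle\phi,\sum_s\mu_h(s)\rangle=1$. The rewards in step 1 are therefore valid, with $\theta_h=\frac12(\sum_s\mu_h(s)+u/\|u\|)$. The learner computes them from $\phi$ without knowing $\theta_h$.

Each appended pair at least doubles $\det\Gamma_h$, and $\|\widehat\psi_j\|\le2$. A list of length $p$ thus has $2^p\le(1+4p/\eta^2)^d$. So every list has length at most $J'=O(d\log(2d/\eta))$.

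Consider the final pass. Each $u$ has $\|u\|\le1/\eta$, and the corresponding $\widehat\psi$ has $\langle\widehat\psi,u\rangle\le1$. For every policy $\pi'$,

$$\langle\bar\phi_h^{\pi'},u\rangle\le\langle\widehat\psi,u\rangle+2\eta\|u\|\le3.$$

This holds for all $u=\pm\Gamma_h^{-1/2}e_i$, so

$$\|\bar\phi_h^{\pi'}\|_{\Gamma_h^{-1}}\le3\sqrt d.\tag{D.1}$$

**Removing one dimension.** Let $\phi^\circ$ be the point of least norm in the affine hull of the features. The vectors $\phi(s,a)-\phi^\circ$ have norm at most $1$ and lie in a known subspace of dimension at most $d-1$. Hence $m_s(w)-\langle\phi^\circ,w\rangle$ is a function in $\mathcal F_D$ of the projection of $w$ onto that subspace, where $D=\max\{2,d-1\}$. By Theorem 6 and homogeneity, step 2 takes $\widetilde O_d(\eta^{-\gamma_d})$ episodes per policy.

**$\epsilon$-optimality.** Fix a valid reward. For any $w_1,\dots,w_H$ of norm at most $R$, define

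$$\Delta_h=w_h-\theta_h-\sum_{s'}\mu_h(s')\,m_{s'}(w_{h+1}).$$

Then $\|\Delta_h\|\le3\sqrt dR$. The left side of (4.1) differs from $|\langle\bar\phi_h^{\pi_j},\Delta_h\rangle|$ by at most $3R\eta$. The vectors $w_h^\star=\theta_h+\sum_{s'}\mu_h(s')V_{h+1}^\star(s')$ have norm at most $R$ and give $\Delta_h=0$, so (4.1) is feasible.

Any feasible point satisfies $|\langle\widehat\psi_j,\Delta_h\rangle|\le6R\eta+\eta\|\Delta_h\|\le9\sqrt dR\eta$. Hence $\|\Delta_h\|_{\Gamma_h}\le9\sqrt{d(J'+1)}\,R\eta$. By (D.1), every policy $\pi$ has

$$|\langle\bar\phi_h^\pi,\Delta_h\rangle|\le\xi:=27d\sqrt{J'+1}\,R\eta.$$

Telescoping along a trajectory gives

$$m_{s_1}(w_1)-V^\pi=\sum_h\mathbb E_\pi\big[m_{s_h}(w_h)-\langle\phi_h,w_h\rangle\big]+\sum_h\langle\bar\phi_h^\pi,\Delta_h\rangle.$$

The first sum is nonnegative for every policy and zero for the greedy one. The greedy policy is therefore $2H\xi$-optimal, and $2H\xi\le\epsilon$ if the constant in $\eta$ is small enough. The event on which we have argued does not depend on the reward.

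**Number of episodes.** Step 1 makes $\widetilde O_d(H)$ calls to ProbeVI and $\mathsf{Est}$, each using $\widetilde O_d(H^4/\eta)$ episodes. Step 2 uses $\widetilde O_d(H\eta^{-\gamma_d})$ episodes. Since $1/\eta=\widetilde O_d(H^2/\epsilon)$ and $1\le\gamma_d<2$, the total is $\widetilde O_d(H^7\epsilon^{-\gamma_d})$. ∎

## E Lower Bounds

Both main constructions have the following form.

**Definition E.1.** An *$(n,\rho,H')$-threshold family* consists of linear MDPs $\mathcal M_z$, for $z\in\{\pm1\}^n$, with a common feature map. It comes with an action $\mathsf{ref}$, a finite set $\mathcal I$ and functions $v_\iota:\{\pm1\}^n\to[0,1]$ for $\iota\in\mathcal I$, such that:

1. The entries of $O_1$ are affine in $z$, and the other oracles do not depend on $z$.
2. For each $\iota\in\mathcal I$ and $b\in[0,1]$, there is a valid reward $r_{\iota,b}$ under which, in every $\mathcal M_z$,
$$\max_{a\ne\mathsf{ref}}Q_1^\star(s_1,a)-Q_1^\star(s_1,\mathsf{ref})=H'(v_\iota(z)-b).$$
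3. If $z$ and $z'$ differ in at least $n/4$ positions, then $\max_\iota|v_\iota(z)-v_\iota(z')|\ge\rho$.

Part (a) of the next lemma uses the dimension count of Farhi et al. (1999). Part (b) combines shattering with random access codes, as in Aaronson (2007).

**Lemma E.2.** *Consider a threshold family with $n\ge100$, and let $\epsilon\le H'\rho/25$. Suppose that a learner makes $K$ calls to $O_1^{\pm1}$ and succeeds with probability at least $2/3$ on every $\mathcal M_z$.*

*(a) If it is reward-free, then $K>n/100$.*

*(b) If it is reward-agnostic, then $K\ge cn/(\log n\cdot\log^2(2|\mathcal I|/\rho))-1$.*

**Proof.** Defer all measurements. By property 1, the learner's state $|\psi_z\rangle$ after exploration is a vector-valued multilinear polynomial in $z$ of degree at most $K$. All these states lie in one subspace of dimension $\Delta\le\sum_{i\le K}\binom ni$. Let $\Pi$ project onto this subspace, and let $\mathcal C\subseteq\{\pm1\}^n$ be the code from Lemma A.2.

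*(a)* Take distinct $z,z'\in\mathcal C$. After possibly swapping them, some $\iota$ has $v_\iota(z)-v_\iota(z')\ge\rho$. Let $b$ be the midpoint of these two values. Under $r_{\iota,b}$, a policy that starts with $\mathsf{ref}$ with probability $p$ loses at least $pH'\rho/2$ in $\mathcal M_z$ and at least $(1-p)H'\rho/2$ in $\mathcal M_{z'}$. It cannot be $\epsilon$-optimal in both.

A correct output therefore determines $z\in\mathcal C$. This gives a measurement $\{E_z\}$ with

$$\tfrac23e^{n/8}\le\sum_{z\in\mathcal C}\langle\psi_z|E_z|\psi_z\rangle\le\sum_{z\in\mathcal C}\operatorname{tr}(\Pi E_z\Pi)\le\Delta.$$

If $K\le n/100$, then $\Delta\le(100e)^{n/100}<\frac23e^{n/8}$, a contradiction.

*(b)* The vectors $(v_\iota(z))_{\iota\in\mathcal I}$ for $z\in\mathcal C$ are $\rho$-separated, so any cover of radius $\rho/3$ has at least $e^{n/8}$ points. Lemma A.3 gives $p\ge cn/\log^2(2|\mathcal I|/\rho)-1$ pairs $(\iota_i,b_i)$ such that each $y\in\{\pm1\}^p$ has a codeword $z(y)$ with

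$$y_i\big(v_{\iota_i}(z(y))-b_i\big)\ge\rho/12\quad\text{for all }i.$$

Since $H'\rho/12>2\epsilon$, an $\epsilon$-optimal policy for $r_{\iota_i,b_i}$ plays $\mathsf{ref}$ with probability below $1/2$ exactly when $y_i=1$. So any chosen $y_i$ can be recovered from $|\psi_{z(y)}\rangle$ with probability at least $2/3$. Lemma A.4 and $\Delta\le(n+1)^K$ complete the proof. ∎

In both constructions, $z$ enters only through states $(l,\sigma)$ with $l\in[n]$ and $\sigma\in\{\pm1\}$. The first transition draws $l$ with probabilities that do not depend on $z$, and sets $\sigma=z_l$. We let $O_1$ first prepare this superposition with $\sigma=1$ and then apply $|l,\sigma\rangle\mapsto|l,\sigma z_l\rangle$, fixing all other states. This verifies property 1.

### E.1 Fixed Dimension

The next lemma is a variant of the estimate behind the zonoid lower bound of Bourgain et al. (1989). We give a direct proof.

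**Lemma E.3.** *Let $k\ge2$ and $m\ge1$ be integers. Let $a_l\in\mathbb R$ for $l=(l',l_k)\in[m]^{k-1}\times[m]$, and set*

$$f(x,y)=\sum_la_l\Big|y-\frac{\langle l',x\rangle+l_k}{m}\Big|.$$

*Then the maximum $f_{\max}$ of $|f|$ on $[0,1]^{k-1}\times[-1,k+1]$ is at least $c_km^{-3/2}\|a\|$.*

**Proof.** Fix a smooth function $\chi$ that is supported in $[-1,k+1]$ and equals $1$ on $[0,k]$. Let $\widehat a(\zeta)=\sum_la_le^{-i\langle l,\zeta\rangle}$. For smooth compactly supported $g$, we have $\int|y-y_0|\,g''(y)\,dy=2g(y_0)$. Take $g(y)=\chi(y)e^{-i\omega y}$. For $x\in[0,1]^{k-1}$, all kinks of $f(x,\cdot)$ lie in $[0,k]$, so

$$2\,\widehat a\Big(\frac{\omega x}m,\frac\omega m\Big)=\int f(x,y)\,(\chi''-2i\omega\chi'-\omega^2\chi)(y)\,e^{-i\omega y}\,dy.$$

Apply Plancherel's theorem to each of the three terms and integrate over $x$:

$$\int_{[0,1]^{k-1}}\int_{2\pi m}^{4\pi m}\Big|\widehat a\Big(\frac{\omega x}m,\frac\omega m\Big)\Big|^2d\omega\,dx\le C_km^4f_{\max}^2.$$

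Substitute $\zeta_k=\omega/m$ and $\zeta'=\zeta_kx$, so that $d\omega\,dx=m\zeta_k^{-(k-1)}d\zeta$. The new domain contains the full period $[0,2\pi]^{k-1}\times[2\pi,4\pi]$. By Parseval's identity, the left side is at least $m(4\pi)^{-(k-1)}(2\pi)^k\|a\|^2$. Rearranging proves the lemma. ∎

**Proof of Theorem 3.**

**The bound $c/\epsilon$.** Take states $s_1,s_+,s_-$. The two actions at $s_1$ have features $e_1$ and $e_2$. All actions at $s_+$ have feature $e_1$, and all actions at $s_-$ have feature $e_2$. For $z\in\{\pm1\}$, coordinates $1$ and $2$ lead at step $1$ to $s_+$ with probabilities $\frac12+2\epsilon z$ and $\frac12-2\epsilon z$, and otherwise to $s_-$. Later transitions lead to $s_-$. The only nonzero reward vector is $\theta_2=e_1$.

An $\epsilon$-optimal policy reveals $z$. The two versions of $O_1$ can be taken to be controlled rotations at operator distance $O(\epsilon)$. After $K$ calls, the learner's two possible states are at distance $O(K\epsilon)$ (Bennett et al., 1997). Hence $K\ge c/\epsilon$, even if the reward is known. This also settles the reward-free case $d\le5$.

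**The construction for $d\ge6$.** Let $k=d-2$ and $n=m^k$, and identify $[n]$ with $[m]^k$. Define

$$u_l=\frac{(-l'/m,\;1,\;-l_k/m)}{\sqrt{k+1}}\in\mathcal B^{d-1}.$$

Every feature has the form $(1,\xi)/\sqrt2$ with $\xi\in\mathcal B^{d-1}$:

- At $s_1$, the action $\mathsf{ref}$ has $\xi=-e_1$ and the other action has $\xi=e_1$.
- At $(l,+1)$, the two actions have $\xi=\pm u_l$.
- At $(l,-1)$, and at one further state $s_0$, both actions have $\xi=0$.

Let $\nu_z$ be uniform on $\{(l,z_l):l\in[n]\}$. Set

$$P_1=\tfrac{1+\xi_1}2\,\nu_z+\tfrac{1-\xi_1}2\,\delta_{s_0},\qquad P_h=\delta_{s_0}\quad(h\ge2).$$

These kernels are linear in the features, with $\|\sum_s|\mu_h(s)|\|\le2\le\sqrt d$.

For $w\in\mathcal B^{d-1}$ and $b\in[0,1]$, take $r_1=b(1-\xi_1)/2$ and $r_2=(1+\langle\xi,w\rangle)/2$, with zero reward afterwards. This reward is valid. At $s_1$, the action $\mathsf{ref}$ has value $\frac12+b$, and the other action has value $\frac12+v_w(z)$, where

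$$v_w(z)=\frac1{4n}\sum_l(1+z_l)\,|\langle u_l,w\rangle|.$$

This is property 2 with $H'=1$.

**Separation.** If $z$ and $z'$ differ in at least $n/4$ positions, then $\|z-z'\|\ge\sqrt n$. For $(x,y)$ in the box of Lemma E.3, the vector $w=(x,y,1)/(2k+2)$ lies in $\mathcal B^{d-1}$. Applying that lemma with $a=z-z'$ gives

$$\sup_{w\in\mathcal B^{d-1}}|v_w(z)-v_w(z')|\ge2\rho,\qquad\rho:=c_d\,m^{-3/2}n^{-1/2}=c_d\,m^{-(d+1)/2}.$$

The difference is $1$-Lipschitz in $w$. So property 3 holds when $\mathcal I$ is a $\rho$-net of $\mathcal B^{d-1}$, which we take of size at most $(3/\rho)^{d-1}$.

Let $m$ be the largest integer with $\rho\ge25\epsilon$. For small enough $\epsilon$, we have $n\ge100$ and $n\ge c_d\,\epsilon^{-2(d-2)/(d+1)}=c_d\,\epsilon^{-\gamma_d}$. Lemma E.2(a) completes the proof. ∎

### E.2 High Dimension

**Lemma E.4.** *Let $g\ge1$ and $N\ge4g$ be integers, and let $M=\lceil2Ne^{3g}\rceil$. There are $B_1,\dots,B_M\in\{\pm1\}^N$ such that every $a\in\{0,\pm1\}^N$ with at least $N/4$ nonzero entries satisfies $\max_j\langle B_j,a\rangle\ge\sqrt{gN/32}$.*

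**Proof.** Draw the $B_j$ independently and uniformly. Split the support of $a$ into $g$ groups, each of size at least $N/(8g)$. By the Paley–Zygmund inequality and symmetry, a sum of $p$ random signs is at least $\sqrt p/2$ with probability at least $3/32\ge e^{-3}$. So each $B_j$ has $\langle B_j,a\rangle\ge\frac g2\sqrt{N/(8g)}=\sqrt{gN/32}$ with probability at least $e^{-3g}$. All $M$ vectors fail with probability at most $e^{-2N}$, and there are at most $3^N$ choices of $a$. ∎

**Proof of Theorem 4.**

**Parameters.** Set

$$q=\Big\lfloor\frac{d-2}3\Big\rfloor,\qquad H'=H-2,\qquad g=\Big\lfloor\frac\kappa{200}\Big\rfloor,\qquad N=\Big\lfloor g\Big(\frac{H'}{600\epsilon}\Big)^2\Big\rfloor.$$

For suitable $c$ and $C$, we have $g\ge1$, $N\ge4g$, $q\ge d/4$ and $qN\ge100$. Let $M$ and $B_1,\dots,B_M$ be as in Lemma E.4. The assumption on $\kappa$ gives

$$qM\le3(dH/\epsilon)^2e^{3\kappa/200}\le e^{\kappa/40}\le\min\{A,e^{q/8}\}.$$

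Introduce $2q$ absorbing states indexed by $[q]\times\{\pm1\}$, and two further absorbing states $s_{\rm ref}$ and $s_{\rm null}$. A vector in $\{\pm1\}^q$ selects $q$ of the first $2q$ states. By Lemma A.2, there are such sets $S_{i,j}$, for $i\in[q]$ and $j\in[M]$, whose pairwise intersections have size at most $3q/4$.

**The MDP.** Let $n=qN$ and write $z=(z_1,\dots,z_q)$ with $z_i\in\{\pm1\}^N$.

- At $s_1$, the action $\mathsf{ref}$ leads to $s_{\rm ref}$. Action $i\in[q]$ leads to $(i,l,z_{i,l})$, where $l$ is uniform in $[N]$.
- At $(i,l,\sigma)$, action $j\in[M]$ leads with probability $(7+\sigma B_{j,l})/8$ to a uniform element of $S_{i,j}$, and otherwise to $s_{\rm null}$.
- All remaining actions at these states lead to $s_{\rm null}$.

Use one coordinate for each absorbing state and one for each action $i\in[q]$ at $s_1$, for a total of $3q+2\le d$. The feature of $(s_1,i)$ is its own coordinate vector. The feature of every other pair is its distribution over absorbing states. The coordinate of an absorbing state carries the point mass on that state. The coordinate of action $i$ carries the law described above at step $1$, and $\delta_{s_{\rm null}}$ at later steps.

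All features are probability vectors and do not depend on $z$. All nonzero coordinates of $\mu_h$ are probability measures. Hence Definition 3.1 holds.

**Rewards and separation.** Let $\mathcal I=[q]\times[M]$. The reward $r_{(i,j),b}$ vanishes at steps $1$ and $2$. At later steps, $\theta_h$ equals $1$ on the coordinates of $S_{i,j}$, equals $b$ on the coordinate of $s_{\rm ref}$, and is zero elsewhere. This reward is valid, and $\mathsf{ref}$ has value $H'b$.

At $(i,l,\sigma)$, action $j$ has value $H'(7+\sigma B_{j,l})/8\ge3H'/4$. Every other action there, and every action at a state $(i',l,\sigma)$ with $i'\ne i$, has value at most $3H'/4$. Property 2 therefore holds with

$$v_{i,j}(z)=\frac78+\frac{\langle B_j,z_i\rangle}{8N}.$$

If $z$ and $z'$ differ in at least $n/4$ positions, then some $z_i$ and $z_i'$ differ in at least $N/4$ positions. Lemma E.4, applied to $(z_i-z_i')/2$, gives property 3 with $\rho=\frac1{23}\sqrt{g/N}$. Our choice of $N$ ensures that $\epsilon\le H'\rho/25$. By Lemma E.2(a), the learner needs more than $qN/100\ge c\,d\kappa H^2/\epsilon^2$ episodes. ∎

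**Proof of Theorem 5.** The bound $c/\epsilon$ holds even for a known reward, which covers $d\le5$. For fixed $d\ge6$, apply Lemma E.2(b) to the family of Section E.1. There, both $\log n$ and $\log(2|\mathcal I|/\rho)$ are at most $C_d\log(1/\epsilon)$.

In high dimension, run the construction of Section E.2 with $\kappa$ replaced by $\kappa_0=C\log(dH/\epsilon)\le\kappa$. Both logarithms are then $O(\kappa_0)$, and $n\ge c\,d\kappa_0H^2/\epsilon^2$. Lemma E.2(b) gives

$$K\ge\frac{c\,dH^2}{\epsilon^2\log^2(dH/\epsilon)}-1.\qquad∎$$
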